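\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\fsign}{fsign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

\title{Sample Counts for Local Identifiability and Observability of Piecewise Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lexicographic sensitivity rank condition (L-SERC) test for nonsmooth systems examines one matrix of sampled sensitivities for each probing direction. We ask how many sampling times are needed if a single schedule must serve all directions. For an analytic system with $n$ unknowns and independent sensitivities, $n$ suffice. For continuous piecewise analytic systems with piecewise analytic inputs, we show that almost any $2n-1$ times suffice, provided the test succeeds on every time window. Likewise, local identifiability on every window, with or without Lipschitz stability, is inherited by almost any $2n$ times. Both counts are optimal, and the window hypothesis is necessary. We then show that the doubling is typical at an equilibrium lying on a single kink. With a scalar output, $n\ge3$ states and generic first-order coefficients, no $2n-3$ samples in a short initial window give local observability, nor do $2n-2$ if $n$ is odd. Yet $n$ samples suffice for each of the two smooth modes. The results are illustrated on a climate model.
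\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{dentifiability} and observability are usually defined in terms of a complete output record, whereas experiments and numerical rank tests work with finitely many samples. We study the gap between the two for the system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=f(x(t),u(t),\theta),\qquad x(0)=f_0(\theta),\\
y(t)&=h(x(t),u(t),\theta),
\end{align}
\end{subequations}
on a horizon $[0,t_f]$, with state $x$, known input $u$, output $y$ and unknown parameters $\theta\in\R^n$. All properties considered are local, near a reference value $\theta^*$. Observability is the case $f_0(\theta)=\theta$.

For analytic systems the number of samples is well understood. If the output sensitivities at $\theta^*$ are linearly independent functions of time, then $n$ samples give local identifiability with a Lipschitz inverse \cite[Section 2.2]{sontag02}, \cite{petrica}. Larger counts arise in global problems. Aeyels \cite{aeyels} obtained $2n+1$ for generic smooth systems. Sontag \cite{sontag02} proved that, for analytic systems, $2n+1$ generic experiments separate all distinguishable parameters and that this is optimal; see \cite{sontag26} for separation from a single base point. The underlying dimension count was extended to subanalytic families in \cite{amir}. The number of samples that a linear system needs for optimal accuracy under noise is studied in \cite{baranowski}.

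For continuous but nonsmooth systems, observability from the complete record was analyzed in the conewise linear case in \cite{camlibel}. Stechlinski, Eisa and Abdelfattah \cite{source} introduced a rank test that uses samples. Their lexicographic sensitivity rank condition (L-SERC) test assigns a matrix $\Upsilon_d$ of sampled sensitivities to each probing direction $d\in\R^n$. As in the smooth test, the matrix is required to have at least $n$ rows, and that is the right count for one direction at a time. However, an experiment has only one sampling schedule, and the direction in which the true parameter departs from $\theta^*$ is unknown. We therefore ask: \emph{how many samples are needed for one schedule to work in all directions?} We have not found this question in the literature.

We show that nonsmoothness doubles the count, although the problem remains local. Suppose the system and its input are piecewise analytic. If the L-SERC test succeeds on every time window, then almost any $2n-1$ samples pass it in all directions. If the system is locally identifiable on every window, or is so with Lipschitz stability, then almost any $2n$ samples have the same property. Neither number can be lowered. These upper bounds use Sontag's dimension count, made applicable by Sussmann's bound on the number of switchings \cite{sussmann}, together with a passage to limit sets that saves one sample and yields stability.

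Our main lower bound shows that the doubling is not confined to specially built examples. Consider an equilibrium on a single kink, with $n\ge3$ states and a scalar output. For generic first-order coefficients, local observability from a short initial window takes at least $2n-2$ samples, and at least $2n-1$ if $n$ is odd. The reason is that a probing direction can place $n-1$ switching times at will, and each switching time can cancel one sample. No fixed finite list of probes detects the shortage once the window is short enough.

Section \ref{sec:background} gives the setting and the finiteness properties that we use. Section \ref{sec:counts} establishes the two counts and their optimality. Section \ref{sec:generic} proves the generic lower bound, which is applied to a climate model in Section \ref{sec:stommel}. Section \ref{sec:conclusion} concludes.

\section{Lexicographic Sensitivities of Piecewise Analytic Systems}\label{sec:background}

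A function on an open set is \emph{piecewise analytic} if it is continuous and, near each point, its value is always that of one of finitely many real analytic functions. Such functions are locally Lipschitz. They include all compositions of analytic functions with $|\cdot|$, $\min$ and $\max$. The following holds throughout.

\begin{assumption}\label{ass:pa}
The functions $f$, $f_0$ and $h$ are piecewise analytic. The horizon splits into finitely many closed intervals, inside each of which $u$ agrees with an admissible input that is analytic on a neighborhood of that interval. The solution $x^*$ of \eqref{eq:sys} for $\theta=\theta^*$ exists on $[0,t_f]$.
\end{assumption}

We recall lexicographic differentiation \cite{nesterov}. Given a locally Lipschitz map $F$ and a matrix $M=[m_1\ \cdots\ m_k]$, form the iterated one-sided directional derivatives
\[
F^{(0)}=F'(\theta^*;\cdot),\qquad F^{(j)}=[F^{(j-1)}]'(m_j;\cdot).
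\]
If these exist and the columns of $M$ span $\R^n$, then $F^{(k)}$ is linear. Its matrix is the L-derivative $J_{\rm L}F(\theta^*;M)$. The LD-derivative $F'(\theta^*;M)$ of \cite{khan15} has columns $F^{(j-1)}(m_j)$, and equals $J_{\rm L}F(\theta^*;M)M$ in the spanning case. It obeys the chain rule, and $\mathrm{abs}'(0;M)=\fsign(M)M$ for a row $M$, where $\fsign$ is the sign of the first nonzero entry.

The output sensitivity in the probing direction $d$ is
\[
S_d(t):=J_{\rm L}[y(t;\cdot)](\theta^*;[d\ \ I_n]).
\]
By \cite[Theorem 4.2]{khan14}, in the form given in \cite[Section III]{source}, it exists and consists of the last $n$ columns of $Y(t)$, where $M=[d\ \ I_n]$ and
\begin{equation}\label{eq:sens}
\begin{aligned}
\dot X&=f'(x^*,u,\theta^*;(X,0,M)),\quad X(0)=f_0'(\theta^*;M),\\
Y&=h'(x^*,u,\theta^*;(X,0,M)).
\end{aligned}
\end{equation}
Since $F^{(0)}$ is positively homogeneous, $S_{\lambda d}=S_d$ for $\lambda>0$. A \emph{schedule} is a finite list of times $t_1,\dots,t_m$. Its L-SERC matrix $\Upsilon_d$ is obtained by stacking $S_d(t_1),\dots,S_d(t_m)$.

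We use the word \emph{definable} to mean globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$. Analytic functions restricted to compact boxes or balls in their domains are definable, as is anything obtained from definable objects by a first-order formula. We need three standard facts \cite{vdd,vddm}.
\begin{enumerate}
\item A definable subset of $\R$ has finite boundary. A definable subset of $\R^m$ of dimension less than $m$ has Lebesgue measure zero.
\item If a definable set maps definably into a set of dimension $k$ with fibers of dimension at most $l$, then its dimension is at most $k+l$. Projections do not raise dimension.
\item A nonempty definable set $W$ has $\dim(\overline W\setminus W)<\dim W$.
\end{enumerate}
For a definable family $(Z_r)_{r>0}$, let $\Lim_{r\to0}Z_r$ be the set of limits of sequences $z_j\in Z_{r_j}$ with $r_j\to0$. Applying the last two facts to $W=\{(r,z):z\in Z_r\}$ gives
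\begin{equation}\label{eq:lim}
\dim Z_r\le k\ \text{ for all } r\quad\Longrightarrow\quad \dim\Lim_{r\to0}Z_r\le k.
\end{equation}

\begin{proposition}\label{prop:definable}
There is a closed ball $K$ centered at $\theta^*$ such that $(t,\theta)\mapsto y(t;\theta)$ is definable on $[0,t_f]\times K$. The map $(t,d)\mapsto S_d(t)$ is also definable.
\end{proposition}

\begin{proof}
This follows from Sussmann's theorem \cite{sussmann}; see Appendix \ref{app:definable}.
\end{proof}

\section{Sampling Schedules for Local Identifiability and Observability}\label{sec:counts}

The next definition applies both to schedules and to intervals of time.

\begin{definition}\label{def:properties}
Let $E\subseteq[0,t_f]$.
\begin{enumerate}
\item[(a)] $E$ \emph{passes the L-SERC test} if, for every $d$ and every $v\ne0$, there is $t\in E$ with $S_d(t)v\ne0$.
\item[(b)] $E$ is \emph{identifying} if $\theta\mapsto y(\cdot\,;\theta)|_E$ is injective on a neighborhood of $\theta^*$.
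\item[(c)] $E$ is \emph{stably identifying} if there is $\kappa>0$ such that, for all $\theta,\theta'$ in a neighborhood of $\theta^*$,
\[
\sup_{t\in E}\|y(t;\theta)-y(t;\theta')\|\ge\kappa\|\theta-\theta'\|.
\]
\end{enumerate}
One of these properties holds \emph{persistently} on an interval $J$ if every subinterval of positive length has it.
\end{definition}

For a schedule, (a) says that $\rank\Upsilon_d=n$ for all $d$. For $E=[0,t_f]$, (b) is local structural identifiability as defined in \cite{source}. In an analytic system with analytic input, (a) and (b) hold persistently as soon as they hold on the whole horizon.

\begin{theorem}\label{thm:counts}
Let Assumption \ref{ass:pa} hold and let $J\subseteq[0,t_f]$ be a compact interval of positive length. Fix one of the properties in Definition \ref{def:properties}, and put
\[
m=2n-1\ \text{ for (a)},\qquad m=2n\ \text{ for (b) and (c)}.
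\]
The following are equivalent.
\begin{enumerate}
\item[(i)] The property holds persistently on $J$.
\item[(ii)] Almost every schedule in $J^m$ has the property.
\item[(iii)] For some $m'$, almost every schedule in $J^{m'}$ has it.
\end{enumerate}
For each $n$ and each property, there is a scalar-output system satisfying (i) for which no schedule of $m-1$ times in $J$ has the property.
\end{theorem}

All three cases follow from one lemma. The incidence count in its proof is that of \cite{sontag02,amir}. A related use of limiting secants, for linear projections of semialgebraic sets, appears in \cite{birbrair}.

\begin{lemma}\label{lem:sampling}
Let $(\mathcal A_r)_{0<r<r_0}$ be a definable family of sets of dimension at most $k$. Let $g(a,t)\ge0$ be a definable function of $a\in\bigcup_r\mathcal A_r$ and $t\in J$. Call $E\subseteq J$ sufficient if there are $\kappa,r_1>0$ such that
\[
\sup_{t\in E}g(a,t)\ge\kappa\qquad\text{for all } a\in\mathcal A_r,\ r<r_1.
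\]
If every subinterval of positive length is sufficient, then the schedules in $J^{k+1}$ that are not sufficient lie in a definable set of dimension at most $k$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $B(a,\delta)$ be the boundary of $\{t\in J:g(a,t)<\delta\}$. It is finite, so
\[
Z_{r,\delta}:=\bigcup_{a\in\mathcal A_r}B(a,\delta)^{k+1}\subseteq J^{k+1}
\]
has dimension at most $k$. Put $Z_\delta=\Lim_{r\to0}Z_{r,\delta}$ and $Z=\Lim_{\delta\to0}Z_\delta$. Two applications of \eqref{eq:lim} give $\dim Z\le k$.

Suppose that $\mathbf t=(t_1,\dots,t_{k+1})$ is not sufficient. Given $\varepsilon>0$, cover $J$ by finitely many subintervals of positive length at most $\varepsilon$. Choose $\delta\in(0,\varepsilon)$ smaller than all their constants $\kappa$. There are $r_j\to0$ and $a_j\in\mathcal A_{r_j}$ with $g(a_j,t_i)<\delta$ for every $i$. For large $j$, the subinterval containing $t_i$ also contains a point where $g(a_j,\cdot)\ge\delta$, and hence a point of $B(a_j,\delta)$. Thus $\mathbf t$ is within $\varepsilon$ of $Z_{r_j,\delta}$ in the maximum norm. By compactness it is within $\varepsilon$ of $Z_\delta$. Letting $\varepsilon\to0$ gives $\mathbf t\in Z$.
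\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counts}]
Clearly (ii) implies (iii). Under (iii), every subinterval contains a schedule with the property, which gives (i). To deduce (ii) from (i), we apply Lemma \ref{lem:sampling} to the following families, which are definable by Proposition \ref{prop:definable}.

For (a), let $\mathbb S$ be the unit sphere of $\R^n$ and take $\mathcal A_r=(\mathbb S\cup\{0\})\times\mathbb S$, so that $k=2n-2$. Let $g((d,v),t)$ be $1$ if $S_d(t)v\ne0$ and $0$ otherwise.

For (b) and (c), take
\[
\mathcal A_r=\{(\theta,\theta'):\theta\ne\theta',\ \|\theta-\theta^*\|+\|\theta'-\theta^*\|=r\},
\]
so that $k=2n-1$. For (b), let $g$ be $1$ if $y(t;\theta)\ne y(t;\theta')$ and $0$ otherwise. For (c), let $g=\|y(t;\theta)-y(t;\theta')\|/\|\theta-\theta'\|$.

In each case a set is sufficient exactly when it has the property in question, and $k+1=m$. Optimality is shown in Examples \ref{ex:lserc} and \ref{ex:ident}.
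\end{proof}

\begin{remark}
If all the functions $S_d$ already arise from $d$ in a definable set $D$, the same proof gives $m=n+\dim D$ in case (a). In particular, the smooth count $n$ is recovered when there are only finitely many distinct functions $S_d$. The doubling in (a) requires a continuum of them, as produced by switching times that move with $d$.
\end{remark}

In the following examples $u(t)=t$ and $\theta^*=0$. Where no state is shown, a dummy state may be added.

\begin{example}\label{ex:lserc}
Let $p_\theta(t)=\theta_1+\theta_2t+\dots+\theta_nt^{n-1}$ and
\[
\dot x=|p_\theta(t)|,\qquad x(0)=0,\qquad y=x.
\]
By \eqref{eq:sens}, $S_d(t)v=\int_0^t\sign(p_d)\,p_v$ for $d\ne0$, and $S_0=S_{e_1}$. Take $J\subset(0,t_f]$ and samples $t_1<\dots<t_m$ in $J$, and put $t_0=0$. If $\Upsilon_dv=0$ with $d,v\ne0$, then $p_dp_v$ changes sign in each interval $(t_{i-1},t_i)$. Its degree is at most $2n-2$, so any $2n-1$ distinct times pass the test.

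Now let $m=2n-2$. Choose $v\ne0$ such that $p_v$ has integral zero over each of the first $n-1$ intervals. All roots of $p_v$ then lie in these intervals. In each of the remaining $n-1$ intervals, choose the point that bisects the integral of $p_v$, and let $p_d$ have these points as its roots. Then $\Upsilon_dv=0$. Hence no $2n-2$ times pass.
\end{example}

\begin{example}\label{ex:ident}
On $J\subset(0,t_f]$, let
\[
y(t;\theta)=\sum_{i=1}^n\left(\max(\theta_i,0)\,t^{2i-2}+\max(-\theta_i,0)\,t^{2i-1}\right).
\]
Any $2n$ distinct samples determine the coefficients of this polynomial, and hence $\theta$, by a linear formula. They are therefore stably identifying. For $2n-1$ positive times we have
\[
\prod_{j=1}^{2n-1}(t_j-t)=\sum_{i=1}^n\left(\alpha_it^{2i-2}-\beta_it^{2i-1}\right)
\]
with all $\alpha_i,\beta_i>0$. The parameters $\varepsilon\alpha$ and $-\varepsilon\beta$ then give the same samples for every $\varepsilon>0$. Hence no $2n-1$ times are identifying.
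\end{example}

The exceptional null set in Theorem \ref{thm:counts} can contain every equally spaced schedule, and such schedules can fail with far more samples.

\begin{example}\label{ex:alias}
Let $\Phi_0(z,w)=z$ and $\Phi_j=|\Phi_{j-1}-2^{-j}w|$. For $w>0$, the slope of $\Phi_k(\cdot,w)$ alternates between $\pm1$ on $2^k$ equal subintervals of $[0,w]$. Fix $k\ge1$ and consider
\[
\dot x=\Phi_k(\theta_1+\theta_2t,\theta_3)+\theta_3t^2,\qquad x(0)=\theta_4,\qquad y=x.
\]
For any $d$, the derivative of $S_d(t)v$ equals, almost everywhere, one of finitely many polynomials $\pm(v_1+v_2t)+\lambda v_3+v_3t^2$. If $S_dv$ vanishes on an interval, then $v_1=v_2=v_3=0$, and so $v_4=0$. By Theorem \ref{thm:counts}, almost any seven times pass the L-SERC test.

Take instead $t_i=t_1+(i-1)\Delta$ for $1\le i\le2^{k-1}+1$, and let $d=(-t_1,1,2^{k-1}\Delta,0)$. The derivative of $S_d(t)e_1$ is then a square wave with mean zero between consecutive samples. The first column of $\Upsilon_d$ is thus a multiple of the fourth, which consists of ones. So $2^{k-1}+1$ equally spaced samples fail, whatever their spacing and starting time.
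\end{example}

Without persistence there may be no suitable schedule at all.

\begin{example}\label{ex:nofinite}
On $[0,\pi]$, let $w(t;\theta)=|\theta_2\cos t+\theta_3\sin t|$ and
\[
y=\big(\theta_1-\min(\max(\theta_1,0),w),\ \theta_2,\ \theta_3\big).
\]
For each $\theta$ there is a time at which $w(t;\theta)=0$. At that time, $\|\theta-\theta'\|\le3\|y(t;\theta)-y(t;\theta')\|$ for all $\theta'$. Similarly, when $w(t;d)=0$ the first column of $S_d(t)$ is $e_1$, so $S_d(t)$ is invertible. Thus $[0,\pi]$ has all three properties.

Given a schedule, choose $d$ with $0<d_1<w(t_i;d)$ for all $i$. The first output vanishes at all samples on an open cone around $d$. The schedule therefore has none of the three properties.
\end{example}

\section{Generic Doubling at an Equilibrium on a Kink}\label{sec:generic}

We now show that almost as many samples are needed for a typical system with one kink. Consider the observability problem
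\begin{equation}\label{eq:kink}
\dot x=a(x)+\beta(x)|\sigma(x)|,\quad x(0)=\theta\in\R^n,\quad y=h(x),
\end{equation}
where $a,\beta,\sigma,h$ are analytic and $\sigma,h$ are scalar. Suppose that $a(\theta^*)=0$ and $\sigma(\theta^*)=0$, so that $\theta^*$ is an equilibrium on the kink. Let $A$, $c$ and $C$ be the Jacobians of $a$, $\sigma$ and $h$ at $\theta^*$, and let $b=\beta(\theta^*)$. The two smooth modes $\dot x=a\pm\beta\sigma$ have linearizations $A_\pm=A\pm bc$.

\begin{assumption}\label{ass:generic}
The following conditions hold.
\begin{enumerate}
\item[(A1)] The pairs $(c,A)$, $(C,A_+)$ and $(C,A_-)$ are observable.
\item[(A2)] The number $\gamma:=(Cb)(cv_0)$ is nonzero, where $v_0$ is defined by $CA_+^jv_0=0$ for $0\le j\le n-2$ and $CA_+^{n-1}v_0=1$.
\item[(A3)] There are no $p,q\in\R^n$ with $cp>0>cq$ and $Ce^{A_+t}p=Ce^{A_-t}q$ for all $t$.
\end{enumerate}
\end{assumption}

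These conditions hold for all $(A,b,c,C)$ outside a proper algebraic set. This is standard for (A1). Given (A1), condition (A2) says that $Cb\ne0$ and that $C,CA_+,\dots,CA_+^{n-2},c$ are linearly independent. Condition (A3) then holds whenever $A_+$ and $A_-$ have coprime characteristic polynomials, since a common output must vanish. Coprimality is generic, because it holds for the upper shift matrix $A$ with $b=e_n$ and $c=e_1^{\rm T}$, where the polynomials are $\lambda^n\mp1$.

\begin{theorem}\label{thm:generic}
Let $n\ge3$ and let \eqref{eq:kink} satisfy Assumption \ref{ass:generic}. Put
\[
m^*=\begin{cases}2n-2,&\text{if $n$ is odd or $\gamma>0$},\\ 2n-3,&\text{otherwise.}\end{cases}
\]
\begin{enumerate}
\item[(i)] There is $\ell>0$ such that no schedule of at most $m^*$ times in $[0,\ell]$ passes the L-SERC test or is identifying.
\item[(ii)] Almost every schedule of $2n-1$ times in $[0,t_f]$ passes the L-SERC test, and almost every schedule of $2n$ times is stably identifying.
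\item[(iii)] For each finite set $D$ of directions there is $\ell_D>0$ such that any $n$ distinct times in $[0,\ell_D]$ give $\rank\Upsilon_d=n$ for all $d\in D$. These times are also stably identifying for each smooth mode taken alone.
\end{enumerate}
\end{theorem}

For odd $n$, the least number of samples in $[0,\ell]$ that can pass the L-SERC test is therefore exactly $2n-1$. Part (iii) covers the probes $\pm e_i$ that define natural identifiability in \cite{source}, together with any fixed choice of the perturbed ``twin'' probes used there.

The proof works with the switched linear equation
\begin{equation}\label{eq:switched}
\dot\eta=(A+s(t)\,bc)\,\eta,
\end{equation}
where $s$ is measurable and $|s|\le1$. The first lemma is a version of the classical P\'olya factorization on short intervals \cite{coppel}.

\begin{lemma}\label{lem:zeros}
Let $n\ge2$ and let $(c,A)$ be observable. There is $\ell_0>0$ such that, for every $s$ and every nonzero solution of \eqref{eq:switched}, $c\eta$ has at most $n-1$ zeros in $[0,\ell_0]$. If it has $n-1$ zeros in $(0,\ell_0)$, it changes sign at each of them.
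\end{lemma}

\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

For \eqref{eq:kink}, the sensitivity system \eqref{eq:sens} reads
\[
\dot X=AX+b\,\fsign(cX)\,cX,\qquad X(0)=[d\ \ I_n].
\]
The first column $\xi_d$ of $X$ solves
\begin{equation}\label{eq:first}
\dot\xi_d=A\xi_d+b|c\xi_d|,\qquad \xi_d(0)=d.
\end{equation}
If $d\ne0$, then Lemma \ref{lem:zeros}, applied on successive intervals, shows that $c\xi_d$ has finitely many zeros in $[0,t_f]$. Consequently
\begin{equation}\label{eq:Sd}
S_d(t)v=C\eta(t),
\end{equation}
where $\eta$ solves \eqref{eq:switched} with $s=\sign(c\xi_d)$ and $\eta(0)=v$. For $d=0$ the second column takes over the role of the first, so $S_0=S_{e_1}$.

Given $0<\tau_1<\dots<\tau_{n-1}<\ell_0$, let $s_\tau$ be the function with values $\pm1$ that starts at $+1$ and changes sign exactly at these times. Every such pattern is produced by a probe.

\begin{lemma}\label{lem:probe}
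There is a unit vector $d(\tau)$, continuous in $\tau$, such that $\sign(c\xi_{d(\tau)})=s_\tau$ on $[0,\ell_0]$ except at the $\tau_j$.
\end{lemma}

\begin{proof}
Consider the solutions of \eqref{eq:switched} with $s=s_\tau$ that satisfy the $n-1$ linear conditions $c\eta(\tau_j)=0$. They form a line, since otherwise an $n$th zero could be imposed. This line depends continuously on $\tau$. By Lemma \ref{lem:zeros}, for a nonzero solution on the line, $c\eta$ changes sign at each $\tau_j$ and vanishes nowhere else. Normalize it by $\|\eta(0)\|=1$ and $c\eta(0)>0$. Then $s_\tau c\eta=|c\eta|$, so $\eta$ solves \eqref{eq:first}. Take $d(\tau)=\eta(0)$.
\end{proof}

The central step shows that each switching time cancels one sample. For a given schedule, let
\[
\Psi(v,\tau):=\big(C\eta(t_1),\dots,C\eta(t_m)\big),
\]
where $\eta$ solves \eqref{eq:switched} with $s=s_\tau$ and $\eta(0)=v$.

\begin{lemma}\label{lem:cancel}
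Let $n\ge3$ and assume (A1) and (A2). If $\ell$ is small enough, then for every schedule $0\le t_1<\dots<t_{m^*}\le\ell$ there are $v\ne0$ and $0<\tau_1<\dots<\tau_{n-1}<\ell$ such that $\Psi(v,\tau)=0$. Moreover, $\Psi$ is a smooth submersion near $(v,\tau)$.
\end{lemma}

\begin{proof}
Put $p=n-1$ if $\gamma>0$ and $p=n-2$ if $\gamma<0$. We first treat schedules of $p+n-1$ times. This is $m^*$ except when $n$ is odd and $\gamma<0$, which is left to Step 4. All estimates as $\ell\to0$ are uniform in the schedule and in $s$.

\emph{Step 1: the first $p$ samples.} Take nodes $\alpha_i=t_i$ for $i\le p$. If $\gamma<0$, add the node $\alpha_{n-1}=3\ell$. Choose $v$ such that $CA_+^{n-1}v=1$ and
\[
\varphi(t):=Ce^{A_+t}v
\]
vanishes at these $n-1$ nodes. The $j$th divided difference of $Ce^{A_+t}$ at the nodes tends to $CA_+^j/j!$. Hence, for small $\ell$, the rows $Ce^{A_+\alpha_i}$ are independent, $v$ exists and is unique, and $v\to v_0$.

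Write $\varphi(t)=\psi(t)\prod_i(t-\alpha_i)$. The mean value formula for divided differences shows that $\psi\to1/(n-1)!$ and that $\psi'$ stays bounded on $[0,\ell]$. Therefore, on $(t_p,\ell]$,
\begin{equation}\label{eq:phi}
\gamma\varphi>0,\qquad \frac{\varphi'}{\varphi}\ge\frac1\ell-\frac1{2\ell}-O(1).
\end{equation}

\emph{Step 2: one switch for each further sample.} The solution of \eqref{eq:switched} starting at $v$ tends to $v_0$ uniformly on $[0,\ell]$. Since $n\ge3$, we have $CA_+v_0=0$ and so $CA_-v_0=-2\gamma$. Thus, for small $\ell$ and all $t,r\in[0,\ell]$,
\begin{equation}\label{eq:signs}
\gamma\,(Ce^{A_\pm t}b)\,c\eta(r)>0,\qquad \gamma\,CA_-\eta(r)<0.
\end{equation}
Let $k(t)=Ce^{A_+t}b$. As $k(0)\ne0$, we have $|k'/k|\le\Lambda$ on $[0,\ell]$ for a constant $\Lambda$ independent of small $\ell$. By \eqref{eq:phi} we may assume that $\varphi'/\varphi>\Lambda$ on $(t_p,\ell]$. Variation of constants gives
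\begin{equation}\label{eq:voc}
C\eta(t)=\varphi(t)-\int_0^tk(t-r)\mu(r)\,dr,\qquad\mu:=(1-s)\,c\eta.
\end{equation}
Here $\gamma k(t-r)\mu(r)\ge0$ by \eqref{eq:signs}.

Set $s=+1$ on $[0,t_p]$. Suppose that $s$ has been chosen up to $t_j$, where $j\ge p$, and that $C\eta(t_j)=0$. We compare the two constant continuations to $t_{j+1}$.

If $s=-1$ on $(t_j,t_{j+1})$, then $\gamma C\eta(t_{j+1})<0$ by the second inequality in \eqref{eq:signs}.

If $s=+1$ there, then $\gamma C\eta(t_{j+1})>0$. For $j=p$ this is \eqref{eq:phi}. For $j>p$, put $\Delta=t_{j+1}-t_j$. Using \eqref{eq:voc} at $t_j$, we get
\begin{align*}
\int_0^{t_j}\gamma k(t_{j+1}-r)\mu(r)\,dr
&\le e^{\Lambda\Delta}\int_0^{t_j}\gamma k(t_j-r)\mu(r)\,dr\\
&=e^{\Lambda\Delta}\gamma\varphi(t_j)<\gamma\varphi(t_{j+1}).
\end{align*}
The claim follows from \eqref{eq:voc} at $t_{j+1}$, because $\mu=0$ on $(t_j,t_{j+1})$.

Now keep the current value of $s$ until some time in $[t_j,t_{j+1}]$, and reverse it afterwards. The value $C\eta(t_{j+1})$ depends continuously on that time and has opposite signs at the two extremes. Some interior switching time therefore makes it zero. After $n-1$ such steps we have $\Psi(v,\tau)=0$, with $\tau_i\in(t_{p+i-1},t_{p+i})$.

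\emph{Step 3: rank.} The map $\Psi$ is smooth near $(v,\tau)$ because no switching time is a sampling time. Its first $p$ components are independent linear functions of $v$ alone. Component $p+i$ does not depend on $\tau_{i+1},\dots,\tau_{n-1}$, and its derivative with respect to $\tau_i$ is
\[
\pm2\,\big(Ce^{A_\mp(t_{p+i}-\tau_i)}b\big)\,c\eta(\tau_i),
\]
which is nonzero by \eqref{eq:signs}. The Jacobian is thus block triangular with full row rank.

\emph{Step 4: $n$ odd and $\gamma<0$.} Reversing time replaces $(A,b)$ by $(-A,-b)$, and so $A_\pm$ by $-A_\pm$. As $n$ is odd, $v_0$ is unchanged and $\gamma$ becomes $-\gamma>0$. Apply Steps 1--3 to the reversed data and the $2n-2$ times $\ell-t_i$, obtaining a solution $\tilde\eta$. Then $\eta(t)=\tilde\eta(\ell-t)$ solves \eqref{eq:switched} for the reflected pattern. That pattern starts at $+1$, since $n-1$ is even. Replacing $\tilde\eta(0)$ by $\tilde\eta(\ell)$ and reflecting the switching times is a local diffeomorphism of the variables, so the submersion property is preserved.
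\end{proof}

The last lemma connects $S_d$ to differences of actual outputs.

\begin{lemma}\label{lem:secant}
Let $(c,A)$ be observable and $d\ne0$. Suppose that $r_j,\rho_j>0$, $r_j\to0$, and
\[
\frac{\theta_j-\theta^*}{r_j}\to d,\qquad\frac{\theta_j'-\theta^*}{r_j}\to d,\qquad\frac{\theta_j'-\theta_j}{\rho_j}\to v.
\]
Then $(y(t;\theta_j')-y(t;\theta_j))/\rho_j\to S_d(t)v$ uniformly on $[0,t_f]$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(i) Take $\ell<\min(\ell_0,t_f)$ as in Lemma \ref{lem:cancel}. Adding samples if necessary, we may assume that there are $m^*$ distinct times. By Lemma \ref{lem:probe} and \eqref{eq:Sd},
\[
\Psi(v,\tau)=\Upsilon_{d(\tau)}v.
\]
The zero given by Lemma \ref{lem:cancel} therefore shows that the L-SERC test fails.

Next, let $F(\theta)$ be the vector of samples. As $\Psi$ is a submersion, there is a small closed $m^*$-dimensional ball $Q$, centered at that zero, on which $v\ne0$ and $\Psi$ has Brouwer degree $\pm1$ over $0$. For $\varepsilon>0$, define on $Q$ the continuous map
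\[
\Psi_\varepsilon(v,\tau)=\frac{F(\theta^*+\varepsilon d(\tau)+\varepsilon^2v)-F(\theta^*+\varepsilon d(\tau))}{\varepsilon^2}.
\]
By Lemma \ref{lem:secant} and the continuity of $d(\tau)$, we have $\Psi_{\varepsilon_j}(z_j)\to\Psi(z)$ whenever $\varepsilon_j\to0$ and $z_j\to z$ in $Q$. Hence $\Psi_\varepsilon\to\Psi$ uniformly on $Q$, and $\Psi_\varepsilon$ has a zero for all small $\varepsilon$. This gives pairs of distinct initial states, arbitrarily close to $\theta^*$, with identical samples.

(ii) For each $d$, every interval contains a subinterval on which the function $s$ in \eqref{eq:Sd} is constant. If $S_dv$ vanishes there, then $\eta=0$ by (A1), and so $v=0$. The L-SERC test is thus passed persistently, and Theorem \ref{thm:counts} gives the first claim.

For the second, suppose that an interval $I$ of positive length is not stably identifying. There are then $\theta_j\ne\theta_j'$ tending to $\theta^*$ whose outputs differ by $o(\|\theta_j-\theta_j'\|)$ on $I$. We may assume that $r_j:=\|\theta_j-\theta^*\|\ge\|\theta_j'-\theta^*\|$, and that $(\theta_j-\theta^*)/r_j\to d\ne0$ and $(\theta_j'-\theta^*)/r_j\to d'$. Dividing the output difference by $r_j$ gives $C\xi_d=C\xi_{d'}$ on $I$.

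Pass to a subinterval on which $c\xi_d$ and $c\xi_{d'}$ have constant signs. By (A3) and analytic continuation, these signs are not opposite. Both functions $\xi_d,\xi_{d'}$ therefore solve the same linear mode there, and they coincide by (A1). Uniqueness for \eqref{eq:first} gives $d=d'$. Lemma \ref{lem:secant}, applied along a subsequence with $\rho_j=\|\theta_j'-\theta_j\|$, now yields a unit vector $v$ with $S_dv=0$ on $I$. This was excluded above. Stable identifiability is thus persistent, and Theorem \ref{thm:counts} applies.

(iii) For each $d$, the function $s$ in \eqref{eq:Sd} is constant on some interval $(0,\ell_d)$. There $S_d(t)$ equals $Ce^{A_+t}$ or $Ce^{A_-t}$. Apply Lemma \ref{lem:zeros} to the pairs $(C,A_\pm)$ with $b=0$. It shows that the rows $Ce^{A_\pm t_i}$ are independent for any $n$ distinct times in a short window. This proves the first claim, and the inverse function theorem gives the second.
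\end{proof}

\section{Application: Stommel-Box Climate Model}\label{sec:stommel}

The model used in \cite{source} describes a temperature $T$ and a salinity $V$, with a kink where the circulation $T-V$ reverses. We keep the thermal forcing $3$ and the time-scale ratio $0.3$ chosen there, and remove the periodic inputs. We set the freshwater forcing to $0.9$, which places an equilibrium on the kink; tipping near this nonsmooth bifurcation is studied in \cite{budd}. We also add a freshwater anomaly $W$ of unknown initial size, whose decay rate is chosen for illustration:
\begin{align*}
\dot T&=3-T-T|T-V|,\\
\dot V&=0.9+W-0.3V-V|T-V|,\\
\dot W&=-5W.
\end{align*}
The output is the salinity $y=V$. The unknown is the initial state $(T,V,W)$, near $\theta^*=(3,3,0)$.

Here $b=(-3,-3,0)^{\rm T}$, $c=[1\ \ {-1}\ \ 0]$, $C=[0\ \ 1\ \ 0]$, and
\[
A_+=\begin{bmatrix}-4&3&0\\-3&2.7&1\\0&0&-5\end{bmatrix},\quad
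A_-=\begin{bmatrix}2&-3&0\\3&-3.3&1\\0&0&-5\end{bmatrix}.
\]
The matrix $A=(A_++A_-)/2$ has distinct eigenvalues, with eigenvectors $e_1$, $e_2$ and $(0,1,-4.7)^{\rm T}$. None is annihilated by $c$, so $(c,A)$ is observable. The common kernel of $C$ and $CA_\pm$ is spanned by $v_\pm=(1,0,\pm3)^{\rm T}$, and
\[
CA_+^2v_+=-3,\qquad CA_-^2v_-=21.
\]
Hence (A1) holds, $v_0=-v_+/3$, and $\gamma=1$.

The characteristic polynomials of $A_+$ and $A_-$ are $(\lambda+5)(\lambda^2+1.3\lambda-1.8)$ and $(\lambda+5)(\lambda^2+1.3\lambda+2.4)$. A common output of the two modes is therefore of the form $\kappa e^{-5t}$. By observability, its initial states satisfy $A_+p=-5p$ and $A_-q=-5q$. The first rows of these equations give $cp=-4\kappa$ and $cq=-4\kappa/7$, which cannot have opposite signs. Thus (A3) holds.

Theorem \ref{thm:generic} now gives the following for salinity samples in a sufficiently short initial window.
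\begin{itemize}
\item Any three distinct times give full rank for all six probes $\pm e_i$. They also give local observability of either circulation regime alone.
\item For any four times, there are distinct initial states arbitrarily close to $\theta^*$ with identical samples, and $\Upsilon_d$ is rank deficient for some $d$.
\item Almost any five times pass the L-SERC test in all directions.
\item Almost any six times determine the initial state near $\theta^*$, with an error at most proportional to the measurement error.
\end{itemize}

\section{Concluding Remarks}\label{sec:conclusion}

For piecewise analytic systems, the smooth rule of $n$ samples for $n$ unknowns is replaced by $2n-1$ for the L-SERC test and $2n$ for local identifiability. These counts require the property to hold on every time window and the times to be chosen generically. Examples \ref{ex:alias} and \ref{ex:nofinite} show what can happen otherwise. For systems of the form \eqref{eq:kink} with $n\ge3$, nearly the full count is generically necessary in a short window.

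Some gaps remain in the generic problem. Theorem \ref{thm:generic} determines the L-SERC count exactly when $n$ is odd or $\gamma>0$, and to within one sample otherwise. It determines the count for local observability to within one and two samples, respectively. Its lower bound makes no claim about long windows or vector outputs.

\appendices

\section{Proof of Proposition \ref{prop:definable}}\label{app:definable}

We use the following theorem of Sussmann \cite{sussmann}; see \cite{shen} for an extension to parametrized systems. Let $G$ be a continuous vector field on an open set $\Omega$. Suppose that $\Omega$ has a locally finite partition into semianalytic sets, on each of which $G$ agrees with a field that is analytic near the closure of the set in $\Omega$. Then, for each compact $B\subset\Omega$ and each $\ell>0$, there is $\nu$ such that every trajectory of $G$ in $B$ of duration at most $\ell$ is a concatenation of at most $\nu$ trajectories of those analytic fields.

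Let $G$ be a continuous selection of analytic functions $G_1,\dots,G_q$ on $\Omega$. Divide $\Omega$ according to which equalities $G_i=G_j$ hold, and take connected components. This gives a locally finite semianalytic partition. Each component is covered by the relatively closed sets $\{G=G_i\}$, which are pairwise equal or disjoint on it. So $G$ equals a single $G_i$ on each component. It follows that $G$ is definable on closed balls in $\Omega$, and that Sussmann's theorem applies when $G$ is a vector field.

On an interval where $u$ is analytic, adjoin $t$ and $\theta$ to the state. This gives an autonomous piecewise analytic field $G$. Around any point choose $\Omega$ as above, closed balls $B'\subset B\subset\Omega$, and $\ell>0$ with two properties. Trajectories of $G$ from $B'$ stay in $B$ up to time $\ell$, and the flow of each $G_i$ is defined on a neighborhood of $[0,\ell]\times B$.

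By Sussmann's theorem and uniqueness of solutions, $G$ carries $z\in B'$ to $z'$ in time $t\le\ell$ if and only if the following holds. There is a concatenation of at most $\nu$ arcs of the fields $G_i$, of total duration $t$, that leads from $z$ to $z'$ inside $B$, and along each arc $G$ equals the field being followed. This is a first-order condition in definable functions. Hence the flow of $G$ is definable on $[0,\ell]\times B'$.

Finitely many such local flows cover the reference trajectory. For $\theta$ in a small enough ball $K$, composing them with $f_0$, $u$ and $h$ shows that $y$ is definable. Finally, $S_d(t)$ is obtained from $y$ by finitely many one-sided limits, each of which is a first-order operation. \hfill$\square$

\section{Proofs of Lemmas \ref{lem:zeros} and \ref{lem:secant}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
In the coordinates $z_j=cA^{j-1}\eta$, equation \eqref{eq:switched} becomes $\dot z=H(t)z$. The matrix $H$ is bounded independently of $s$. It has ones on the superdiagonal and zeros above it, because $s$ enters only the first column.

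For small $\ell_0$, the fundamental matrix stays close to $I_n$ on $[0,\ell_0]$. It therefore factors as $LU$, where $L$ is lower triangular with positive diagonal, $U$ is unit upper triangular, and both are Lipschitz in $t$. Almost everywhere,
\[
\dot UU^{-1}=L^{-1}HL-L^{-1}\dot L.
\]
The left side is strictly upper triangular. The right side vanishes above the superdiagonal, and its superdiagonal entries $\pi_j=L_{j+1,j+1}/L_{jj}$ are positive and continuous. Hence $w=L^{-1}z=Uz(0)$ is $C^1$ and satisfies
\[
\dot w_j=\pi_jw_{j+1}\quad(j<n),\qquad\dot w_n=0,\qquad c\eta=L_{11}w_1.
\]
Suppose that $w_1$ has $n$ zeros, or has $n-1$ zeros at one of which $\dot w_1=0$. By Rolle's theorem $w_2$ then has $n-1$ distinct zeros, and inductively every $w_j$ has a zero. It follows that $w_n,w_{n-1},\dots,w_1$ vanish identically in turn, contradicting $\eta\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:secant}]
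Let $x_j$ and $x_j'$ be the solutions starting at $\theta_j$ and $\theta_j'$. The solution map is Lipschitz and directionally differentiable, so $(x_j(t)-\theta^*)/r_j$ and $(x_j'(t)-\theta^*)/r_j$ both tend to $\xi_d(t)$.

Fix $t$ with $c\xi_d(t)\ne0$ and put $s(t)=\sign(c\xi_d(t))$. For large $j$, both $\sigma(x_j(t))$ and $\sigma(x_j'(t))$ have this sign. At both points the vector field thus agrees with the smooth field $a+s(t)\beta\sigma$, whose Jacobian at $\theta^*$ is $A+s(t)bc$.

The functions $\eta_j=(x_j'-x_j)/\rho_j$ and their derivatives are uniformly bounded. Therefore
\[
\dot\eta_j-(A+s\,bc)\eta_j\to0
\]
boundedly, at all but finitely many times. By dominated convergence and Gronwall's inequality, $\eta_j$ converges uniformly to the solution of \eqref{eq:switched} with initial value $v$. Since $h$ is $C^1$, the claim follows from \eqref{eq:Sd}.
\end{proof}

\end{document}
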